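\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fK}{\mathcal{K}}
\newcommand{\fC}{\mathcal{C}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{On the Universality and Undecidability of SARSA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
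SARSA converges when its policy reacts weakly to its value estimates, and it has long been observed to \emph{chatter} otherwise. What chattering can look like, and how to tell whether it will occur, have remained open. We show that it can take essentially any form and that no algorithm can predict it, even without function approximation. First, an affine image of the iterates of tabular SARSA with a fixed $\epsilon$-softmax policy can be made to follow any prescribed vector field, to any accuracy. Second, there is a single finite ergodic MDP on which it is undecidable, given the initial table and the learning rates, whether tabular SARSA converges with probability at least $0.99$ or chatters forever with probability at least $0.99$. Both results concern the stochastic algorithm run along one trajectory. They hold with two actions when $\gamma(1-\epsilon)\ge0.85$, and for every positive discount factor when there are enough actions. With linear function approximation, two actions suffice for every discount factor.
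\end{abstract}

\section{Introduction}

SARSA \citep{rummery1994} estimates action values from the data of a policy that is itself computed from the current estimates. With a look-up table and suitably vanishing exploration, it finds the optimal action values \citep{singh2000}. With linear features, its weights may instead keep moving in a bounded region, a behavior known as chattering \citep{gordon1996,gordon2001}. Explaining the behavior of linear SARSA is among the open problems listed by \citet{sutton1999}.

The positive results for Lipschitz policies weaken the feedback from the estimates to the policy. \citet{perkins2002}, \citet{melo2008} and \citet{zou2019} obtain convergence to a point when the Lipschitz constant $L_\pi$ of the policy is small. \citet{zhang2023} allow any $L_\pi$ and give a rate of convergence to a region, provided that the product $L_\pi r_{max}$ with the reward magnitude is small. They ask \emph{what SARSA does when neither factor is small}, and they point out that SARSA with a time-homogeneous policy is poorly understood even in the tabular setting.

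Two kinds of answer might be hoped for. One is a structure theorem saying that chattering is always of some simple type, such as a cycle among a few policies. The other is a criterion that separates the convergent instances from the rest. Both hopes are reasonable for tabular SARSA, because with the policy frozen its expected update is a stable linear system.

In this paper we show that neither kind of answer exists. We construct MDPs on which the expected update of tabular SARSA, near a fixed point, reproduces any given quadratic vector field. We then design quadratic fields that emulate arbitrary dynamics, and one that runs a counter machine for unboundedly many steps despite the sampling noise. In the latter case SARSA converges if the machine runs forever and chatters if it halts. Table~\ref{tab} compares our result with earlier ones.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{l|l|l}
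 & regime & conclusion\\\hline
\citet{gordon2001} & policy frozen in each episode & convergence to a region\\
\citet{melo2008,zou2019} & small $L_\pi$ & convergence to a point\\
\citet{zhang2023} & small $L_\pi r_{max}$ & rate of convergence to a region\\
\citet{asadi2017} & one tabular example & several fixed points, observed instability\\\hline
This paper & no smallness, tabular or linear & arbitrary dynamics, undecidability
\end{tabular}
\caption{\label{tab}Results on the long-run behavior of SARSA.}
\end{table}

\section{Background}\label{sec bkg}

We write $\norm{\cdot}$ for the Euclidean norm. A Markov Decision Process (MDP) has a finite state space $\fS$, a set $\fA$ of $m\ge2$ actions, a transition kernel $p$, a reward function $r:\fS\times\fA\to\R$ and a discount factor $\gamma\in[0,1)$. The initial state is arbitrary. Given features $\phi:\fS\times\fA\to\R^K$, a weight vector $w$ defines the estimate $q_w(s,a)\doteq\phi(s,a)^\top w$. In the \emph{tabular} setting the features are the standard basis vectors, so that $q_w=w$.

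Fix $\epsilon\in[0,1)$ and a temperature $\iota>0$. For $v\in\R^m$ let
\[
\pi(a|v)\doteq\frac{\epsilon}{m}+(1-\epsilon)\frac{\exp(v_a/\iota)}{\sum_b\exp(v_b/\iota)},
\qquad V(v)\doteq\sum_a\pi(a|v)\,v_a .
\]
The $\epsilon$-softmax policy is $\pi_w(a|s)\doteq\pi(a|q_w(s,\cdot))$. SARSA iterates
\begin{equation}\label{eq sarsa}
\begin{aligned}
&S_{t+1}\sim p(\cdot|S_t,A_t),\qquad A_{t+1}\sim\pi_{w_t}(\cdot|S_{t+1}),\\
&w_{t+1}=w_t+\alpha_t\big(r(S_t,A_t)+\gamma q_{w_t}(S_{t+1},A_{t+1})-q_{w_t}(S_t,A_t)\big)\phi(S_t,A_t).
\end{aligned}
\end{equation}
The iterates are surely bounded in all our constructions. The projection used by \citet{zou2019} and \citet{zhang2023} is therefore inactive when its radius is large. We take $\gamma,\epsilon,\iota$ rational, so that questions of computability make sense.

Our undecidable problem is the halting problem. There is a counter machine, with increment, decrement and zero-test instructions, for which it is undecidable whether it halts when one register initially holds $N\ge1$ and the others hold $0$ \citep{minsky1967}. We fix such a machine and write $T_N\in\{1,2,\dots,\infty\}$ for its halting time. After adding a $0/1$ counter for each instruction, its run takes the form
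\begin{equation}\label{eq machine}
c_{k+1}=c_k+\Delta(\sgn c_k),\qquad c_k\in\{0,1,2,\dots\}^d,\qquad \Delta:\{0,1\}^d\to\{-1,0,1\}^d .
\end{equation}
The entries of $c_0$ are at most $N$. The first counter belongs to the halt instruction, so it is $0$ for $k<T_N$ and $1$ for $k\ge T_N$.

\section{Stochastic Approximation with Programmable Mean Fields}\label{sec sa}

We first isolate the property of a stochastic approximation algorithm that our results need. Consider
\begin{equation}\label{eq sa}
w_{t+1}=w_t+\alpha_tG(w_t,Y_t,Y_{t+1}),
\end{equation}
where $w_t\in\R^K$ and $Y_t$ takes finitely many values.

\begin{assumption}\label{assu markov}
(Markovian noise) Given the past, $Y_{t+1}$ has law $P_{w_t}(Y_t,\cdot)$. Every $P_w$ is irreducible, and $P_w$ and $G$ are smooth in $w$. For each bounded set of initial weights, there is a bounded set that contains all iterates whenever $0\le\alpha_t\le1$ for all $t$.
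\end{assumption}

\begin{assumption}\label{assu lr}
(Learning rates) $\alpha_t=c_\alpha(t_0+t)^{-\nu}$, where $c_\alpha>0$, $\nu\in(\frac12,1]$ and $t_0$ is a positive integer.
\end{assumption}

Both assumptions are in force throughout this section. With $d_w$ the stationary distribution of $P_w$, the \emph{mean field} of \eqref{eq sa} is
$h(w)\doteq\sum_{y,y'}d_w(y)P_w(y,y')G(w,y,y')$.

A \emph{quadratic field} on $\R^n$ is a map $f(x)=A+Bx+Q(x)$, where $Q_j(x)=\sum_{i,l}Q_{jil}x_ix_l$ and all coefficients are rational. Its copy at scale $\eta>0$ is
\[
f^\eta(x)\doteq\eta^2f(x/\eta)=\eta^2A+\eta Bx+Q(x).
\]
Let $\chi_j=0$ if the $j$-th row of $B$ vanishes, and $\chi_j=1$ otherwise.

\begin{definition}\label{def realize}
(Realization) Consider a family of recursions \eqref{eq sa}, indexed by small $\eta>0$, with mean fields $h^\eta$. It \emph{realizes} $f$ if there are a point $w_*$, a number $\omega>0$, linear maps $E:\R^n\to\R^K$ and $\Lambda:\R^K\to\R^n$ with $\Lambda E=I$, and a linear map $J$ of $\ker\Lambda$ whose eigenvalues have negative real parts, all independent of $\eta$, such that the following holds. For $w=w_*+Ex+y$ with $y\in\ker\Lambda$, and $\Omega_0\doteq\norm{x}^2+\eta\norm{Bx}+\eta^2\norm{A}$,
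\begin{align}
\omega^{-1}(\Lambda h^\eta(w))_j&=f_j^\eta(x)+\fO\big((\norm{x}+\norm{y}+\eta\chi_j)(\Omega_0+\norm{y})\big),\label{eq real x}\\
\omega^{-1}(I-E\Lambda)h^\eta(w)&=Jy+\fO\big(\Omega_0+(\eta+\norm{x}+\norm{y})\norm{y}\big),\label{eq real y}
\end{align}
uniformly for $(x,y,\eta)$ near $0$.
\end{definition}

In words, $x$ follows $f^\eta$ to leading order and the remaining directions are stable. This is enough to emulate any dynamics.

\begin{theorem}\label{thm emulate}
Let $F$ be a continuous vector field on a compact cube $\fK\subset\R^k$ and let $\delta>0$. There is a quadratic field $f$ with the following property. For any family realizing $f$ and any sufficiently small $\eta$, there are an affine map $\Pi:\R^K\to\R^k$ and a constant $c>0$ as follows. For each $z_0$ in the interior of $\fK$, all $w_0$ in some nonempty open set and all large $t_0$, with probability at least $1-1/t_0$ there is a Lipschitz curve $z:[0,\infty)\to\R^k$ such that
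\begin{enumerate}[(i)]
\item $\norm{z(0)-z_0}\le\delta$, and $\norm{\dot z-F(z)}\le\delta$ almost everywhere until $z$ first reaches $\partial\fK$;
\item $\norm{\Pi w_t-z(c\sum_{i<t}\alpha_i)}$ is at most $\delta$ for all $t$ and tends to $0$.
\end{enumerate}
If $F$ is a quadratic field, one can take $f=F$.
\end{theorem}

There is no time horizon in (i). If $F$ points strictly into a region inside $\fK$ and $\delta$ is small, the emulation lasts forever. In particular, the limit set can have any shape.

\begin{corollary}\label{cor shape}
Let $\fC\subset\R^k$ be nonempty, compact and connected, and let $\delta>0$. There is a quadratic field $f$ such that, for any family realizing $f$ and any sufficiently small $\eta$, some affine map $\Pi$ has the following property. For all $w_0$ in a nonempty open set and all large $t_0$, with probability at least $1-1/t_0$ the set of limit points of $\{\Pi w_t\}$ is within Hausdorff distance $\delta$ of $\fC$.
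\end{corollary}

The proofs are in Sections~\ref{sec proof emulate} and~\ref{sec proof shape}. Emulation with a fixed error $\delta$ in a bounded region cannot store unbounded counters, so undecidability needs a further argument.

\begin{theorem}\label{thm compute}
There are a quadratic field $f$, a coordinate $j$ and a constant $c_*>0$ with the following property. Take any family realizing $f$, any sufficiently small $\eta$, and then any $c_\alpha>0$ and $\nu\in(\frac78,1]$. There are an integer $C_\star$ and a computable sequence of rational vectors $x^N$ such that, whenever
\[
N\ge1,\qquad \norm{w_0-w_*-Ex^N}\le2^{-C_\star N},\qquad t_0\ge2^{C_\star N},
\]
the following statements hold together with probability at least $1-1/t_0$.
\begin{enumerate}[(i)]
\item $\norm{w_t-w_*}\le2^{-N}$ for all $t\le T_N$.
\item If $T_N=\infty$, then $w_t\to w_*$.
\item If $T_N<\infty$ and $w_t=w_*+Ex_t+y_t$ with $y_t\in\ker\Lambda$, then
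\[
\limsup_t x_{t,j}\ge c_*\eta,\qquad\liminf_t x_{t,j}\le-c_*\eta,\qquad\limsup_t\norm{y_t}\le C\eta^2,
\]
where $C$ depends only on the family.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec proof compute}. The machine is stored in the \emph{direction} of $w_t-w_*$, while the length $\rho$ of this vector decreases to $0$. The quadratic terms that drive the computation have size $\rho^2$. The terms we cannot control have size $\rho^3$, and so does the averaged noise when $\nu>\frac78$. The relative precision therefore improves without bound as the iterates converge. If the machine halts, a second group of coordinates grows to size $\eta$ and oscillates there.

\section{SARSA with Softmax Policies}\label{sec sarsa}

The tabular results use one assumption.

\begin{assumption}\label{assu expand}
(Expansion) There is $v_*\in\R^m$ with $\gamma\norm{\nabla V(v_*)}_1>1$.
\end{assumption}

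This is a condition on $\gamma,\epsilon,m$ alone, since the temperature only rescales $v_*$. By continuity we may take $v_*$ rational. For $m=2$ and $v_*=(\iota,-\iota)$,
\[
\partial_1V-\partial_2V=(1-\epsilon)(\tanh1+1-\tanh^21)>1.18\,(1-\epsilon).
\]
So the assumption holds when $\gamma(1-\epsilon)\ge0.85$, for example when $\gamma=0.95$ and $\epsilon=0.1$. At $(\iota\log(m-1),0,\dots,0)$ we have $\partial_1V\ge\frac{1-\epsilon}{4}\log(m-1)$, so it also holds for every $\gamma>0$ once $m$ is large.

\begin{theorem}\label{thm realize}
Let $f$ be a quadratic field on $\R^n$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{assu expand}, $f$ is realized by tabular SARSA on a family of MDPs with $2n^2+2n+1$ states. The entries of $w_*$ and $E$ are computable real numbers, and so are $p$ and $r$ when $\eta$ is rational.
\item For every $\gamma,\epsilon,\iota$, the field $f$ is realized by linear SARSA with $n$ linearly independent features on a family of two-action MDPs. Here $w_*=0$, $E=I$, and all data are rational when $\eta$ is rational.
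\end{enumerate}
In both cases Assumption~\ref{assu markov} holds, and every policy of full support induces an ergodic chain.
\end{theorem}

See Sections~\ref{sec proof tabular} and~\ref{sec proof linear} for the proof. Combining this with Section~\ref{sec sa} gives our main result.

\begin{theorem}\label{thm main}
Let Assumption~\ref{assu lr} hold. Consider either tabular SARSA under Assumption~\ref{assu expand}, or linear SARSA with two actions and any $\gamma,\epsilon,\iota$.
\begin{enumerate}[(a)]
\item \emph{(Universality)} For every $F$ and $\delta$, the conclusion of Theorem~\ref{thm emulate} holds for SARSA on some finite ergodic MDP. The same is true of Corollary~\ref{cor shape} for every $\fC$ and $\delta$.
\item \emph{(Undecidability)} There are one finite ergodic MDP with computable data, a vector $w_*$ and a number $R_*>0$ with the following property. For any $c_\alpha>0$ and $\nu\in(\frac78,1]$, there are an integer $C_\star$ and a computable sequence of rational vectors $w^N$ such that, if $\norm{w_0-w^N}\le2^{-C_\star N}$ and $t_0\ge2^{C_\star N}$, then with probability at least $1-1/t_0$:
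\begin{itemize}
\item $\norm{w_t-w_*}\le2^{-N}$ for all $t\le T_N$;
\item if $T_N=\infty$, then $w_t\to w_*$;
\item if $T_N<\infty$, then the set of limit points of $\{w_t\}$ has diameter at least $R_*$, and the policies $\pi_{w_t}$ do not converge.
\end{itemize}
Consequently, for this MDP and these $c_\alpha,\nu$, no algorithm can take a rational $w_0$ and an integer $t_0$ and decide whether SARSA converges with probability at least $0.99$ or at most $0.01$, even when promised that one of the two holds.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec proof main}.

\paragraph*{Significance of Theorem~\ref{thm main}.}
For $\epsilon>0$ our MDPs satisfy the Lipschitz, ergodicity and linear independence assumptions of \citet{zhang2023}, and our learning rates have the form used there. The theorem thus describes what can happen once the bound on $L_\pi r_{max}$ is dropped.

Part (a) shows that chattering has no characteristic form and does not need function approximation. For instance, the Lorenz system is a quadratic field on $\R^3$, so tabular SARSA emulates it on an MDP with $25$ states and two actions.

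Part (b) shows that every checkable sufficient condition for convergence misses some convergent instances. The diameter of the limit set cannot be computed, even to within $R_*/3$. No computable function of the input bounds the time at which chattering begins, since such a function would bound $T_N$ on the halting inputs. All this happens on a fixed finite MDP, whose optimal policy is the solution of a linear program.

Assumption~\ref{assu expand} is essentially necessary in the tabular case. If $\gamma\sup_v\norm{\nabla V(v)}_1<1$, the expected SARSA target is a contraction in the maximum norm, and classical arguments give convergence \citep{littman1996,singh2000}. Apart from the borderline case of equality, convergence becomes undecidable exactly where that argument stops working.

\paragraph*{Limitation of Theorem~\ref{thm main}.}
First, it is a worst-case result. The emulated dynamics occupy a small neighborhood of $w_*$, the radius $R_*$ is small, and the MDP in (b) is exactly tuned. We make no claim about typical MDPs or about the return of the learned policies.

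Second, part (b) needs $\nu>\frac78$, and the initial weights are part of its input. Both parts use a learning rate common to all coordinates, with $t_0$ large.

Third, the proofs use the smoothness of the policy and do not cover $\epsilon$-greedy policies.

\section{Related Work}

\paragraph*{Comparison with earlier examples of nonconvergence.}
The map $V$ has long been known not to be a nonexpansion. \citet{asadi2017} exploit this in a tabular MDP with several fixed points, on which they observe unstable SARSA runs. Assumption~\ref{assu expand} rests on the same fact. For linear $\epsilon$-greedy methods, \citet{gopalan2022} describe limit sets through a differential inclusion. \citet{mehta2026} exhibit multiple solutions of the projected Bellman equation. Attracting cycles are established by \citet{chen2026} for Monte Carlo optimistic policy iteration and by \citet{satpathy2026} for a $Q$-learning rule with aggregation. Each of these works identifies particular behaviors. To our knowledge, neither universality nor undecidability was known for SARSA.

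Complicated dynamics are more familiar with several learners. \citet{barfuss2019} study deterministic limits of multi-agent temporal difference learning numerically. Closest to our work in spirit, \citet{andrade2023} prove that replicator dynamics in matrix games are Turing complete. Their result concerns a noiseless flow with a freely chosen payoff matrix. Ours concerns the sampled iterates of one learner, whose coordinates interact only through discounted transition probabilities.

Polynomial differential equations can simulate Turing machines \citep{graca2008}, and their stability was recently shown to be undecidable \citep{korda2026,shevchenko2026}. \citet{baeumer2026} prove that stationarity is undecidable for signed ReLU Hawkes processes. We use none of these results. We need a simulation that survives both noise and uncontrolled higher-order terms. We must also follow the iterates after they leave the fixed point, since they might otherwise converge elsewhere.

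Several of our tools are borrowed. Iterating a map with a two-phase clock is due to \citet{branicky1995}. Realizing vector fields along the neutral directions of an equilibrium is in the spirit of \citet{polacik1995}, and building circuits from quadratic interactions is in the spirit of \citet{tao2016}. We treat the noise by the Poisson equation method of \citet{benveniste1990}.

\section{Conclusion}

Without a restriction on the feedback from values to policies, SARSA can emulate arbitrary dynamics and its convergence is undecidable, already with a look-up table. Several questions remain. Is convergence still undecidable when the table starts at zero and only the MDP varies? Can the range of $\nu$ be widened to $(\frac12,1]$? Does the result hold for linear SARSA with $\epsilon$-greedy policies?

\appendix

\section{Proofs of Section~\ref{sec sa}}

These proofs use the four lemmas of Section~\ref{sec lemmas}. All curves are locally Lipschitz, and statements about derivatives hold almost everywhere. When we keep a curve inside a region by checking a strict inequality on its boundary, the inequality also holds with a margin near that boundary.

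Throughout, $\tilde w(\tau)=w_*+Ex(\tau)+y(\tau)$, with $y(\tau)\in\ker\Lambda$, is the curve of Lemma~\ref{lem noise} and $e(\tau)$ is its error term. We work on the event of that lemma.

\subsection{Proof of Theorem~\ref{thm emulate}}\label{sec proof emulate}

\begin{proof}
By the Weierstrass theorem, we may halve $\delta$ and assume that $F$ is a polynomial with rational coefficients. Then $F$ is computed by a circuit. Let $f$ be the field \eqref{eq circuit} in the variables $\psi=(z,u)$, with $\mu$ a small rational constant.

Let $R$ bound $\norm{\psi}$ on the set $\{z\in\fK,\ \norm{u-u^*(z)}_\infty\le1\}$. Take $w_0$ in a small ball around $w_*+\eta E(z_0,u^*(z_0)+\sqrt\mu\,\mathbf 1)$. For a small enough ball and large $t_0$, we have $\norm{e}\le\eta^3$ and $\norm{y(0)}\le\eta^2$, and $\psi\doteq x/\eta$ satisfies the initial condition of Lemma~\ref{lem circuit} with $\norm{z(0)-z_0}\le\delta$.

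While $\psi$ is in the above set, Lemma~\ref{lem reduce} with $\bar A=1+\norm{A}$ gives $\dot x=f^\eta(x)+\fO(\eta^3)$. In the time $s=\eta\tau$ this reads $d\psi/ds=f(\psi)+\fO(\eta)$. For small $\eta$ the error is at most $\mu^2$, so Lemma~\ref{lem circuit} applies. Hence $\psi$ can leave the set only through $z\in\partial\fK$, and until then $\norm{dz/d\theta-F(z)}\le C\sqrt\mu\le\delta$ in the time $\theta=\mu\eta\tau$. This is (i).

Let $\Pi w$ be the $z$-part of $\Lambda(w-w_*)/\eta$, and let $c=\mu\eta\omega$. Then $z=\Pi\tilde w$ is defined for all times, and (ii) follows from Lemma~\ref{lem noise}. If $F$ is a quadratic field, take $f=F$, $z=\psi$ and $c=\eta\omega$; the estimate on $d\psi/ds$ is already (i).
\end{proof}

\subsection{Proof of Corollary~\ref{cor shape}}\label{sec proof shape}

\begin{proof}
The open $\delta/3$-neighborhood of $\fC$ is path connected, so it contains a closed path through a finite $\delta/3$-net of $\fC$. Approximating this path by a trigonometric polynomial gives a polynomial map $\Gamma:\R^2\to\R^k$ that sends the unit circle to a set within Hausdorff distance $2\delta/3$ of $\fC$. Consider
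\[
\dot o=(-o_2,o_1)+(1-\norm{o}^2)o,\qquad \dot v=D\Gamma(o)\dot o-(v-\Gamma(o))
\]
on a cube whose interior contains the cycle $\{\norm{o}=1,\ v=\Gamma(o)\}$. Apply Theorem~\ref{thm emulate} with a small tolerance $\delta'$ and a starting point on the cycle. Along the resulting curve, $\norm{o}-1$ and $v-\Gamma(o)$ remain $\fO(\delta')$, and $o$ has angular speed $1+\fO(\delta')$. So the curve stays in the cube and goes around the cycle forever. By (ii) and $\alpha_t\to0$, the sequence $\{\Pi w_t\}$ has the same limit points as the curve. Keep only the $v$-part of $\Pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm compute}}\label{sec proof compute}

\begin{proof}
\textbf{The field.}
Let $F$, $\fK$ and $z=(z_1,z_2,b,v)$ be as in Lemma~\ref{lem machine}, and fix a circuit for $F$. Let $\Phi$ be the field in the variables $\psi=(\mu,z,u)$ given by \eqref{eq circuit} together with $\dot\mu=-3\mu^2$. It has degree two. Put $\lambda(\psi)\doteq(1-2b_1)/6$.

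We also use the oscillator
\[
g(o)\doteq\big(-o_2+o_1(1-o_3),\ \ o_1+o_2(1-o_3),\ \ o_1^2+o_2^2-o_3\big).
\]
Under $g$, the angle of $(o_1,o_2)$ increases at unit speed. The pair $(o_1^2+o_2^2,\,o_3)$ obeys a planar system with an equilibrium at $(1,1)$, where the Jacobian has trace $-1$ and determinant $2$. A small sublevel set of a quadratic Lyapunov function therefore gives a compact neighborhood $\fT$ of the circle $\{o_1^2+o_2^2=o_3=1\}$ and a number $\delta_1>0$ with these properties. On $\fT$ we have $o_1^2+o_2^2\ge\frac14$ and $\norm{o}\le2$. Every perturbation of $g$ of size at most $\delta_1$ points strictly into $\fT$ and has angular speed at least $\frac12$.

The coordinates of $f$ are $x=(\rho,\rho\psi,H,Z,Ho)$, and we write $Z=H\zeta$. Where $\rho,H\ne0$, define $f^\eta$ by
\begin{equation}\label{eq field}
\begin{aligned}
\dot\rho&=-\rho(\rho+Z), & \dot\psi&=\rho\,\Phi(\psi),\\
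\dot H&=H\big(H-\rho-Z+\rho\lambda(\psi)\big),\qquad & \dot\zeta&=H(2-\zeta)-\eta\zeta,\qquad \dot o=Hg(o).
\end{aligned}
\end{equation}
The expressions $\rho^2\Phi(\psi)$, $H^2g(o)$ and $H^2(2-\zeta)$ are quadratic forms in $x$, and $\rho\lambda(\psi)$ is linear in $x$. So in the coordinates $x$, the field \eqref{eq field} is a homogeneous quadratic plus the single term $-\eta Z$ in the row of $Z$. Thus $A=0$, $\norm{Bx}=|Z|$, and $\chi$ vanishes in all other rows. The distinguished coordinate $x_j$ is $Ho_1$. We use Lemma~\ref{lem reduce} with $\bar A=0$ and $R=2100$, so that
\[
\Omega=\norm{x}^2+\eta|Z| .
\]

\textbf{The constants and the initial point.}
We choose constants in the following order: a small $\delta_2\in(0,1)$ depending only on $\Phi$, a large $\varkappa_*>1$, a small $\eta$, a large integer $C_\mu$, and a large integer $C_\star$. None depends on $N$. Put
\[
\mu_0\doteq4^{-C_\mu N},\qquad\rho_0\doteq\mu_0^3,\qquad H_0\doteq\rho_0/50 .
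\]
Compute a rational $\hat z$ within $\mu_0$ of the point $z^N$ of Lemma~\ref{lem machine}, and set
\[
\psi^N\doteq(\mu_0,\ \hat z,\ u^*(\hat z)+\sqrt{\mu_0}\,\mathbf 1),\qquad
x^N\doteq\big(\rho_0,\ \rho_0\psi^N,\ H_0,\ 0,\ H_0(1,0,1)\big).
\]

Since $\nu>\frac78$, there are $\kappa,\kappa_1$ with $3(1-\nu)<3\kappa_1<\kappa<\nu-\frac12$. The times $\tau_t$ of Lemma~\ref{lem noise} satisfy $1+\tau_{t+1}\le C(t_0+t)^{\kappa_1}$. Hence $(t_0+t)^{-\kappa}\le Ct_0^{3\kappa_1-\kappa}(1+\tau)^{-3}$ for $\tau\le\tau_{t+1}$. For large $C_\star$ we obtain
\begin{equation}\label{eq start}
\norm{e(\tau)}\le(2/\rho_0+3\tau)^{-3},\qquad x(0)=x^N+\fO(\rho_0^3),\qquad y(0)=\fO(\rho_0^3).
\end{equation}
The rest of the proof is deterministic.

\textbf{Phase 1: the computation.}
Let $\varkappa\doteq H/\rho$, $s\doteq\int_0^\tau\rho\,d\tau$ and $\theta\doteq\int_0^s\mu\,ds$. Phase 1 lasts until the curve first reaches the boundary of the region
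\begin{equation}\label{eq phase1}
\begin{gathered}
z\in\fK,\quad\norm{u-u^*(z)}_\infty\le1,\quad(2/\mu_0+5s)^{-1}\le\mu\le2\mu_0,\quad o\in\fT,\quad|Z|\le\rho,\\
(2/\rho_0+3\tau)^{-1}\le\rho\le2\rho_0e^{-0.9s},\qquad e^{-0.3s}/100\le\varkappa\le\varkappa_* .
\end{gathered}
\end{equation}
It starts in the interior. We show that it can reach the boundary only at $\varkappa=\varkappa_*$. In this phase the constants in $\fO(\cdot)$ may depend on $\eta$ and $\varkappa_*$, but not on $N$ or $C_\mu$.

We have $\rho\le\norm{x}=\fO(\rho)$, so $\norm{x}\le\eta$ and $\norm{e}\le\rho^3\le\Omega$. Lemma~\ref{lem reduce} applies. Its constant is independent of $\eta$, so for small $\eta$ the rows of $\rho$ and $Z$ give
\[
|\dot\rho|=\fO(\rho^2),\qquad\frac{d|Z|}{d\tau}\le-\frac\eta2|Z|+C_2\rho^2
\]
for some $C_2>0$. Since $Z(0)=\fO(\rho_0^3)$ and $d(\rho^2)/d\tau=\fO(\rho^3)$, the bound $|Z|\le4C_2\rho^2/\eta$ is preserved. Thus $\Omega=\fO(\rho^2)$, and every row other than that of $Z$ has error $\fO(\rho^3)$. Substituting in \eqref{eq field} gives
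\begin{equation}\label{eq phase1 ode}
\begin{aligned}
\frac{d\psi}{ds}&=\Phi(\psi)+\fO(\rho), & \frac{d\log\rho}{ds}&=-1+\fO(\rho),\\
\frac{d\log\varkappa}{ds}&=\varkappa+\lambda(\psi)+\fO(\rho/\varkappa),\qquad & \frac1H\frac{do}{d\tau}&=g(o)+\fO(\rho/\varkappa^2).
\end{aligned}
\end{equation}
By \eqref{eq phase1}, all four errors are $\fO(\rho_0)$. So the constraints on $Z$, $\rho$ and $o$ hold strictly; for the lower bound on $\rho$, note that $d(1/\rho)/d\tau=1+\fO(\rho)$.

The error in $d\psi/ds$ is $\fO(\mu_0^3e^{-0.9s})$, which is at most $(2/\mu_0+5s)^{-2}\le\mu^2$. Therefore $-4\mu^2\le d\mu/ds\le-2\mu^2$. The constraints on $\mu$ then hold strictly, and $d\mu/d\theta\le-2\mu$. Lemma~\ref{lem circuit} shows that the constraint on $u$ holds strictly and that
\[
\norm{dz/d\theta-F(z)}\le C\sqrt\mu\le C\sqrt{2\mu_0}\,e^{-\theta}.
\]
For large $C_\mu$, Lemma~\ref{lem machine} applies. It keeps $z$ in the interior of $\fK$ and gives
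\[
\lambda\ge-\tfrac14\ \text{ always},\qquad\lambda\le-\tfrac1{12}\ \text{ if }\theta\le T_N,\qquad\lambda\ge\tfrac1{12}\ \text{ if }\theta\ge2\pi T_N+1 .
\]
The first inequality gives $d\log\varkappa/ds>-0.3$, so the lower bound on $\varkappa$ holds strictly as well. Hence Phase 1 can end only at $\varkappa=\varkappa_*$.

While $\theta\le T_N$, the derivative of $\varkappa$ is negative at $\varkappa=\frac1{25}$. So $\varkappa\le\frac1{25}$ and Phase 1 continues. Moreover $\theta\le4\mu_0\rho_0\tau$ and $\tau_t\le\omega t$, so $\theta\le t$ up to time $\tau_t$. Thus $\tau_t$ belongs to Phase 1 for all $t\le T_N$. There $\norm{w_t-w_*}=\fO(\rho_0)$, which proves (i).

If Phase 1 never ends, the lower bounds on $\rho$ and $\mu$ give $s\to\infty$ and $\theta\to\infty$. When $T_N=\infty$ this is the case. Then $\rho\to0$, so $x,y\to0$, which proves (ii). When $T_N<\infty$, an endless Phase 1 would eventually have $d\log\varkappa/ds\ge\frac1{20}$, contradicting $\varkappa\le\varkappa_*$. So Phase 1 then ends at a finite time.

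\textbf{Phase 2: the oscillation.}
Let $X\doteq(\rho,\rho\psi)/H$, the first block of coordinates divided by $H$. Consider the region
\begin{equation}\label{eq phase2}
\norm{X}\le\delta_2,\qquad-1\le\zeta\le3,\qquad o\in\fT,\qquad(2/\rho_0+3\tau)^{-1}\le H\le300\eta .
\end{equation}
In \eqref{eq phase1}, $\psi$ is bounded independently of $\varkappa_*$. So for large $\varkappa_*$, Phase 1 ends in the interior of \eqref{eq phase2}, with $H\le\eta$. We show that the curve never leaves this region. From now on the constants in $\fO(\cdot)$ are independent of $\eta$ and $N$.

In \eqref{eq phase2} we have $\norm{x}\le7H\le R\eta$, $\norm{e}\le H^3\le\Omega$ and $\Omega\le49H^2+\eta H|\zeta|=\fO(\eta H)$. Lemma~\ref{lem reduce}, applied from time $0$, bounds the error by $\fO(\eta H^2+\eta^2H|\zeta|)$ in the row of $Z$ and by $\fO(\eta H^2)$ in all other rows. In the time $\sigma\doteq\int H\,d\tau$,
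\begin{align*}
\frac{dX}{d\sigma}&=-X+\fO(\norm{X}^2)+\fO(\eta), & \frac{d\log H}{d\sigma}&=1-\zeta+\fO(\norm{X})+\fO(\eta),\\
\frac{do}{d\sigma}&=g(o)+\fO(\eta), & \frac{d\zeta}{d\sigma}&=2-\zeta-(1+\fO(\eta))\frac{\eta\zeta}{H}+\fO(\eta).
\end{align*}
The constants multiplying $\norm{X}^2$ and $\norm{X}$ depend only on $\Phi$ and $\lambda$. We choose $\delta_2$ so that these two terms are at most $\norm{X}/2$ and $1/20$. For small $\eta$, the derivatives of $X$, $\zeta$ and $o$ then point strictly inward on the corresponding boundaries. Also $|d(1/H)/d\tau|=|d\log H/d\sigma|<3$, which preserves the lower bound on $H$. Finally, whenever $H\ge5\eta$,
\[
\frac{d(\log H-\zeta)}{d\sigma}\le-0.9+\frac{4\eta}{H}<0 .
\]
Since $\zeta\ge-1$, this preserves $\log H-\zeta\le\log(5\eta)+1$. Hence $H\le5e^4\eta<300\eta$. So \eqref{eq phase2} holds forever, $\sigma\to\infty$, and $y=\fO(\eta^2)$.

We claim that $H\ge\eta/10$ at arbitrarily large times. Otherwise, eventually $d\zeta/d\sigma\le2.1-10\zeta$ whenever $\zeta\ge0$. Then eventually $\zeta\le\frac14$ and $d\log H/d\sigma\ge\frac12$, contradicting the bound on $H$.

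During the $4\pi$ units of $\sigma$-time that follow such a time, $H\ge e^{-12\pi}\eta/10$ and $(o_1,o_2)$ makes a full turn. So $Ho_1$ takes a value at least $c_*\eta$ and a value at most $-c_*\eta$, where $c_*\doteq e^{-12\pi}/20$. The sequence $\{w_t\}$ has the same limit points as $\tilde w$, and (iii) follows.
\end{proof}

\section{Proofs of Section~\ref{sec sarsa}}

\subsection{Proof of Theorem~\ref{thm realize}(i)}\label{sec proof tabular}

\begin{proof}
Each coordinate $x_j$ will be stored in the difference between two states, called cells, whose feedback on themselves has gain exactly one. Each product $x_ix_l$ will be produced by the curvature of $V$ at two further states, called gates.

Write
\[
g_a\doteq\partial_aV(v_*),\qquad L\doteq\sum_a|g_a|,\qquad\bar p\doteq\frac1{\gamma L}<1,\qquad\pi^*_a\doteq\pi(a|v_*).
\]
Let $s_a=1$ if $g_a\ge0$ and $s_a=-1$ otherwise. Since $V(v+c\mathbf 1)=V(v)+c$, we have $\sum_ag_a=1$. As $L>1$, both signs occur. Let $k_1=1$, $k_2=-1$ and $k_a=0$ for $a>2$. Expanding the softmax gives
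\begin{equation}\label{eq curvature}
V(tk)=\frac{2(1-\epsilon)}{m\iota}\,t^2+\fO(|t|^3).
\end{equation}

\textbf{The MDP.}
Put $c_V\doteq(1-\epsilon)(\gamma L)^2/(m\iota)$ and
\[
\tilde A\doteq c\,\eta^2A,\qquad\tilde B\doteq\frac{cn}{L}\,\eta B,\qquad\tilde Q\doteq\frac{cn^2}{c_V}\,Q .
\]
The rational number $c>0$, and $\eta$, are small enough that the entries of $\tilde B$ and $\tilde Q$ lie in $[-\frac12,\frac12]$. Let $\beta\in(0,\frac{1-\bar p}2)$ be a small rational number, fixed in the last step. The states are a hub, the cells $(j,\sigma)$ and the gates $(i,l,\sigma)$, where $i,j,l\le n$ and $\sigma=\pm1$. Under action $a$ the transitions are as follows, with probabilities of coinciding destinations added.
\begin{itemize}
\item The hub moves to a uniformly random cell with probability $\beta$, and otherwise stays.
\item The cell $(j,\sigma)$ moves to $(j,\sigma s_a)$ with probability $\bar p$, to each cell $(i,\sigma')$ with probability $\frac{\beta}{2n}(1+\sigma\sigma'\tilde B_{ji})$, to each gate $(i,l,\sigma')$ with probability $\frac{\beta}{2n^2}(1+\sigma\sigma'\tilde Q_{jil})$, and to the hub with probability $1-\bar p-2\beta$.
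\item The gate $(i,l,\sigma)$ moves to $(i,\sigma')$ with probability $\frac14(1+\sigma'k_a)$ and to $(l,\sigma')$ with probability $\frac14(1+\sigma\sigma'k_a)$, for each $\sigma'=\pm1$.
\end{itemize}
Let $w_*(s,\cdot)$ be $v_*$ at the cells and $0$ elsewhere. The reward is
\[
r(s,a)\doteq w_*(s,a)-\gamma\sum_{s'}p(s'|s,a)V(w_*(s',\cdot)),
\]
plus $\sigma\gamma\beta\tilde A_j$ when $s=(j,\sigma)$. For rational $\eta$, all these numbers are computable.

Under a policy of full support all state-action pairs communicate, and the hub has a self-loop, so the chain is ergodic. When $\alpha_t\le1$, induction gives $\norm{w_t}_\infty\le\max\{\norm{w_0}_\infty,\norm{r}_\infty/(1-\gamma)\}$. So Assumption~\ref{assu markov} holds with $Y_t=(S_t,A_t)$. The mean field is
\[
h^\eta(w)=D_w\,\delta(w),\qquad\delta(w)(s,a)\doteq r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(w(s',\cdot))-w(s,a),
\]
where $D_w$ is the diagonal matrix of stationary state-action probabilities under $\pi_w$.

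\textbf{The stationary distribution at $w_*$.}
At $w_*$ the policy is $\pi^*$ at the cells and uniform elsewhere. Give mass $d_c$ to every cell, $d_g$ to every gate and $d_h$ to the hub. In the balance equations, the terms in $\tilde B$ and $\tilde Q$ cancel in the sum over $\sigma$, and the terms in $k_a$ cancel in the sum over $a$. The equations reduce to
\[
nd_g=\beta d_c,\qquad2n(1-\bar p-2\beta)d_c=\beta d_h .
\]
So the stationary distribution has this form, and $D_*\doteq D_{w_*}$ does not depend on $\eta$. By smoothness, $D_w=D_*+\fO(\norm{w-w_*})$ uniformly in small $\eta$.

\textbf{The residual.}
For a function $U$ on states, define
\begin{gather*}
\bar U_j\doteq\tfrac12\big(U(j,1)+U(j,-1)\big),\qquad U_j\doteq\tfrac12\big(U(j,1)-U(j,-1)\big),\\
U_{il}\doteq\tfrac12\big(U(i,l,1)-U(i,l,-1)\big),\\
\Theta(U)\doteq\beta\avg_{\text{cells}}U+\beta\avg_{\text{gates}}U+(1-\bar p-2\beta)U(\hub).
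\end{gather*}
Let $\xi\doteq w-w_*$ and $U(s)\doteq V(w(s,\cdot))-V(w_*(s,\cdot))$. The transition rules give
\begin{equation}\label{eq residual}
\begin{aligned}
\delta(\hub,a)&=\gamma\Big[(1-\beta)U(\hub)+\beta\avg_i\bar U_i\Big]-\xi(\hub,a),\\
\delta(j,\sigma,a)&=\gamma\big[\bar p\,\bar U_j+\Theta(U)\big]-\xi(j,\sigma,a)\\
&\quad+\sigma\gamma\Big[\bar ps_aU_j+\beta\tilde A_j+\frac\beta n\sum_i\tilde B_{ji}U_i+\frac\beta{n^2}\sum_{i,l}\tilde Q_{jil}U_{il}\Big],\\
\delta(i,l,\sigma,a)&=\frac\gamma2\big[\bar U_i+\bar U_l+k_a(U_i+\sigma U_l)\big]-\xi(i,l,\sigma,a).
\end{aligned}
\end{equation}
Let $(W\xi)(s)\doteq\nabla V(w_*(s,\cdot))^\top\xi(s,\cdot)$. This is $\sum_ag_a\xi(s,a)$ at a cell and the average over actions elsewhere. The remainder $\hat U\doteq U-W\xi$ is $\fO(\norm{\xi}^2)$. Let $\delta_0(\xi)$ be the linear map obtained from \eqref{eq residual} by setting $\tilde A=0$, $\tilde B=0$ and $U=W\xi$.

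\textbf{The maps $E$ and $\Lambda$.}
Define
\[
(Ex)(\hub,a)\doteq0,\qquad(Ex)(j,\sigma,a)\doteq\sigma s_ax_j,\qquad(Ex)(i,l,\sigma,a)\doteq\tfrac{\gamma L}2k_a(x_i+\sigma x_l).
\]
Then $WEx$ equals $\sigma Lx_j$ at $(j,\sigma)$ and vanishes at the hub and the gates. Since $\gamma\bar pL=1$, we get $\delta_0(Ex)=0$. Next define the linear functionals
\[
M_j(\xi)\doteq(W\xi)_j+\frac{\gamma\beta}{n^2}\sum_{i,l}\tilde Q_{jil}(W\xi)_{il}.
\]
Using $\sum_ag_a=1$, $\gamma\bar p\sum_ag_as_a=1$ and $\sum_ak_a=0$ in \eqref{eq residual}, we find $(W\delta)_{il}=-(W\xi)_{il}$ and the exact identity
\begin{equation}\label{eq identity}
M_j(\delta)=\hat U_j+\gamma\beta\Big[\tilde A_j+\frac1n\sum_i\tilde B_{ji}U_i+\frac1{n^2}\sum_{i,l}\tilde Q_{jil}\hat U_{il}\Big].
\end{equation}
In particular $M\delta_0=0$. Also $MD_*^{-1}E=c_1I$, where $c_1\doteq\sum_a|g_a|/(d_c\pi_a^*)>0$. Set
\[
\Lambda\doteq c_1^{-1}MD_*^{-1},\qquad\omega\doteq\gamma\beta c/c_1,\qquad J\doteq\omega^{-1}D_*\delta_0 .
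\]
These do not depend on $\eta$, and $\Lambda E=I$, $JE=0$, $\Lambda J=0$.

\textbf{The expansions.}
Let $\xi=Ex+y$. Then $U_i=Lx_i+\fO(\norm{y}+\norm{\xi}^2)$. Replacing $\xi$ by $Ex$ changes $\hat U$ by $\fO(\norm{\xi}\norm{y})$. At $\xi=Ex$ the two cells $(j,\pm1)$ have opposite displacements, so their second-order terms agree. Together with \eqref{eq curvature} at the gates, this gives
\[
\hat U_j=\fO(\norm{x}^3+\norm{\xi}\norm{y}),\qquad\hat U_{il}=c_Vx_ix_l+\fO(\norm{x}^3+\norm{\xi}\norm{y}).
\]
By \eqref{eq identity}, $M_j(\delta)$ equals $\gamma\beta cf^\eta_j(x)$ up to the error allowed in \eqref{eq real x}. By \eqref{eq residual},
\begin{equation}\label{eq delta}
\delta=\delta_0(y)+\fO\big(\Omega_0+(\eta+\norm{\xi})\norm{y}\big).
\end{equation}
Thus $(D_w-D_*)\delta=\fO(\norm{\xi}(\Omega_0+\norm{y}))$. Since $\Lambda h^\eta=c_1^{-1}M(\delta)+\Lambda(D_w-D_*)\delta$, we obtain \eqref{eq real x}. Equation \eqref{eq real y} follows from \eqref{eq delta} and $\Lambda J=0$.

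\textbf{Stability on $\ker\Lambda$.}
Suppose that $D_*\delta_0(\xi)=\lambda\xi$ for a complex vector $\xi$ with $\Lambda\xi=0$, where $\operatorname{Re}\lambda\ge0$. We show that $\xi=0$. With $U=W\xi$, and with $p$ taken at $\eta=0$, the equation reads
\begin{equation}\label{eq eigen}
\xi(s,a)=\vartheta(s,a)\,\gamma\sum_{s'}p(s'|s,a)U(s'),\qquad\vartheta(s,a)\doteq\frac{D_*(s,a)}{D_*(s,a)+\lambda}.
\end{equation}
Here $|\vartheta|\le1$, with strict inequality if $\lambda\ne0$. At every cell, $\vartheta(s,a)=\vartheta_a\doteq\pi_a^*/(\pi_a^*+\lambda/d_c)$.

Let $\bar u\doteq\max_j|\bar U_j|$. Averaging \eqref{eq eigen} over the actions at the gates and at the hub gives
\[
U_{il}=0,\qquad|U(i,l,\sigma)|\le\bar u,\qquad|U(\hub)|\le\frac{\beta\bar u}{1-\gamma}.
\]
At the cells, \eqref{eq eigen} then gives
\begin{equation}\label{eq even odd}
\bar U_j=\gamma\Big(\sum_ag_a\vartheta_a\Big)\big[\bar p\,\bar U_j+\Theta(U)\big],\qquad U_j=\frac1L\Big(\sum_a|g_a|\vartheta_a\Big)U_j .
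\end{equation}
As a function of $\lambda/d_c$ on the closed right half-plane, $|\sum_ag_a\vartheta_a|$ is continuous and vanishes at infinity. It equals $1<L$ at the origin and is less than $L$ elsewhere. So it is at most $\varrho L$ for some $\varrho<1$ that does not depend on $\beta$. The first equation in \eqref{eq even odd} yields
\[
\bar u\le\Big(\varrho+\gamma L\beta\big(2+\tfrac1{1-\gamma}\big)\Big)\bar u .
\]
Fix $\beta$ so that this factor is less than $1$. Then $\bar u=0$, and $U$ vanishes at the hub and the gates. If $\lambda\ne0$, the second equation in \eqref{eq even odd} forces $U_j=0$, so $\xi=0$ by \eqref{eq eigen}. If $\lambda=0$, then \eqref{eq eigen} says that $\xi=Ex$ with $x_j=U_j/L$, and $x=\Lambda\xi=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm realize}(ii)}\label{sec proof linear}

\begin{proof}
Label the actions $\pm1$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\R^n$. A hub with zero features stays put with probability $\frac12$. Otherwise it draws $(j,i,l)$ uniformly, and the agent passes through five stages before returning to the hub. The state records the stage, the triple, and the actions $a,a'$ below once they have been taken.
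\begin{itemize}
\item In stage 1, action $a$ has feature $a\mathbf e_i$.
\item In stage 3, action $a'$ has feature $a'\mathbf e_l$.
\item In stage 5, both actions have feature $\mathbf e_j$.
\item In stages 2 and 4, the features are zero.
\end{itemize}
Put $\varsigma\doteq\iota/(1-\epsilon)$. The reward is zero except in stage 5, where it is
\[
\eta^2A_j+n\varsigma\,(3I+\eta B)_{ji}\,a+n^2\varsigma^2Q_{jil}\,aa' .
\]
The features are linearly independent, and the chain is ergodic under every policy of full support.

Every nonzero feature is followed by a zero feature. So stages 1 and 3 move $w_i$ and $w_l$ toward $0$, stage 5 moves $w_j$ toward the reward, and no other step changes $w$. In particular the iterates are bounded and Assumption~\ref{assu markov} holds.

For fixed $w$, each stage has stationary probability $\frac17$. Given the triple, $a$ and $a'$ are independent, and $\varsigma a$ has mean $\hat w_i\doteq\iota\tanh(w_i/\iota)=w_i+\fO(|w_i|^3)$. Hence
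\[
7n\,h^\eta(w)=-3w+\eta^2A+(3I+\eta B)\hat w+Q(\hat w)=f^\eta(w)+\fO(\norm{w}^3).
\]
This is Definition~\ref{def realize} with $w_*=0$, $E=\Lambda=I$ and $\omega=1/(7n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm main}}\label{sec proof main}

\begin{proof}
Part (a) follows by applying Theorem~\ref{thm realize} to the fields of Theorem~\ref{thm emulate} and Corollary~\ref{cor shape}.

For (b), realize the field of Theorem~\ref{thm compute} and fix a small rational $\eta$. Since $w_*$ and $E$ are computable, we can compute a rational $w^N$ within $2^{-C_\star N-1}$ of $w_*+Ex^N$. Now replace $C_\star$ by $C_\star+7$. The hypotheses of (b) then imply those of Theorem~\ref{thm compute}, and the claims about $\{w_t\}$ follow with $R_*\doteq2c_*\eta/\norm{\Lambda}$.

It remains to treat the policies when $T_N<\infty$. In the tabular MDP, choose actions with $s_a=1$ and $s_{a'}=-1$. Their estimates at the cell $(j,1)$ eventually differ by a constant plus $2x_{t,j}+\fO(\eta^2)$, which does not converge when $\eta$ is small. In the linear MDP, the two estimates at a stage-1 state with $i=j$ differ by $2x_{t,j}$. On bounded sets of weights these differences are continuous functions of the policy. So $\pi_{w_t}$ does not converge.

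Finally, $2^{-C_\star N}<0.01$. An algorithm as in the statement, applied to $(w^N,2^{C_\star N})$, would decide whether $T_N=\infty$. This is impossible.
\end{proof}

\section{Technical Lemmas}\label{sec lemmas}

The first lemma turns the iterates into a curve that nearly follows the mean field.

\begin{lemma}\label{lem noise}
Let Assumptions~\ref{assu markov} and~\ref{assu lr} hold. Fix $\omega>0$, $\kappa\in(0,\nu-\frac12)$ and a bounded set of initial weights. Put $\tau_t\doteq\omega\sum_{k<t}\alpha_k$. For all large $t_0$, with probability at least $1-1/t_0$, there is a Lipschitz curve $\tilde w$ on $[0,\infty)$ such that for all $t$ and all $\tau\in(\tau_t,\tau_{t+1})$,
\[
\frac{d\tilde w}{d\tau}=\omega^{-1}h(\tilde w)+e(\tau),\qquad\norm{e(\tau)}+\norm{\tilde w(\tau_t)-w_t}\le(t_0+t)^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\bar G(w,y)\doteq\sum_{y'}P_w(y,y')G(w,y,y')$. By irreducibility, $I-P_w+\mathbf 1d_w^\top$ is invertible. So the Poisson equation $\varphi_w-P_w\varphi_w=\bar G(w,\cdot)-h(w)$ has a solution that is smooth in $w$. Write
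\[
G(w_k,Y_k,Y_{k+1})-h(w_k)=m_{k+1}+\varphi_{w_k}(Y_k)-\varphi_{w_k}(Y_{k+1}).
\]
Then $\{m_k\}$ is a bounded martingale difference sequence. Summation by parts and $\norm{w_{k+1}-w_k}=\fO(\alpha_k)$ give
\[
\sum_{k\ge t}\alpha_k\big(\varphi_{w_k}(Y_k)-\varphi_{w_k}(Y_{k+1})\big)=\fO\Big(\alpha_t+\sum_{k\ge t}\alpha_k^2\Big)=\fO\big((t_0+t)^{1-2\nu}\big).
\]
Fix $\kappa'\in(\kappa,\nu-\frac12)$. The series $\sum_k\alpha_km_{k+1}$ converges almost surely. By Azuma's inequality, its tail from $t$ has norm larger than $(t_0+t)^{-\kappa'}$ with probability at most $C\exp(-(t_0+t)^{2\nu-1-2\kappa'}/C)$. For large $t_0$, these probabilities sum over $t$ to at most $1/t_0$. Outside these events,
\[
\Xi_t\doteq\sum_{k\ge t}\alpha_k\big(G(w_k,Y_k,Y_{k+1})-h(w_k)\big)=\fO\big((t_0+t)^{-\kappa'}\big)\quad\text{for all }t.
\]
Set $\tilde w(\tau_t)\doteq w_t+\Xi_t$ and interpolate linearly. The slope on $(\tau_t,\tau_{t+1})$ is exactly $\omega^{-1}h(w_t)$. Hence $e=\fO(\norm{\Xi_t}+\alpha_t)$, and the claim holds for large $t_0$.
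\end{proof}

The second lemma removes the stable directions.

\begin{lemma}\label{lem reduce}
Let a family realize $f$. Fix $R>0$ and $\bar A\ge\norm{A}$, and put $\Omega\doteq\norm{x}^2+\eta\norm{Bx}+\eta^2\bar A$. There is a constant $C$ such that the following holds for all small $\eta$. Let $\tilde w=w_*+Ex+y$, with $y\in\ker\Lambda$, solve $d\tilde w/d\tau=\omega^{-1}h^\eta(\tilde w)+e$ on an interval starting at $0$. Suppose that $\norm{y(0)}\le\Omega(0)$, and that $\norm{x}\le R\eta$, $\Omega>0$ and $\norm{e}\le\Omega$ on the interval. Then, on the interval,
\[
\norm{y}\le C\Omega,\qquad|\dot x_j-f^\eta_j(x)|\le C(\norm{x}+\eta\chi_j+\eta\bar A)\,\Omega+C\norm{e}.
\]
\end{lemma}

\begin{proof}
Choose a Euclidean norm $|\cdot|_J$ on $\ker\Lambda$ and $c>0$ such that $|y|_J$ decays at rate at least $c$ under $\dot y=Jy$. Note that $\Omega=\fO(\eta\norm{x}+\eta^2\bar A)=\fO(\eta^2)$.

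Suppose that $|y|_J\le C_1\Omega$ up to the current time, and that $\eta$ is small in terms of $C_1$. Then \eqref{eq real x} and \eqref{eq real y} give
\[
\norm{\dot x}\le C'\Omega,\qquad|\dot\Omega|\le C'\eta\,\Omega,\qquad\frac{d|y|_J}{d\tau}\le-c|y|_J+C'\Omega,
\]
with $C'$ independent of $C_1$ and $\eta$. Take $C_1>4C'/c$ so large that $|y(0)|_J<C_1\Omega(0)$, and take $\eta<c/(4C')$. Then $|y|_J-C_1\Omega$ has negative derivative near its zeros, so it stays negative. This proves the first bound. Substituting it in \eqref{eq real x} proves the second.
\end{proof}

The third lemma lets a quadratic field evaluate more complicated functions. A \emph{circuit} is a finite list of functions $u^*_1(z),u^*_2(z),\dots$, called nodes. Each node $u_i^*$ is either a product $\ell_i\ell_i'$ or an absolute value $|\ell_i|$, where $\ell_i,\ell_i'$ are rational affine functions of $z$ and of the earlier nodes. The circuit \emph{computes} $F$ if $F(z)=\hat F(z,u^*(z))$ for a rational affine map $\hat F$. We associate with it the equations
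\begin{equation}\label{eq circuit}
\frac{dz}{ds}=\mu\hat F(z,u),\qquad\frac{du_i}{ds}=\begin{cases}\ell_i\ell_i'-u_i&\text{for a product node,}\\ \ell_i^2-u_i^2+\mu&\text{for an absolute value node,}\end{cases}
\end{equation}
where $\ell_i,\ell_i'$ are now evaluated at $(z,u)$.

\begin{lemma}\label{lem circuit}
For every circuit and compact cube $\fK$ there are $C,\bar\mu>0$ as follows. Let $\mu(s)\in(0,\bar\mu]$ satisfy $-4\mu^2\le d\mu/ds\le0$. Let $(z,u)$ satisfy \eqref{eq circuit} up to an error of at most $\mu^2$ in each coordinate. Suppose that $z\in\fK$ throughout and that $0\le u_i-u_i^*(z)\le2\sqrt\mu$ initially. Then, with $\theta\doteq\int\mu\,ds$,
\[
\norm{u-u^*(z)}_\infty\le C\sqrt\mu\le\tfrac12,\qquad\norm{dz/d\theta-F(z)}\le C\sqrt\mu .
\]
\end{lemma}

\begin{proof}
We argue up to the first time at which $\norm{u-u^*(z)}_\infty=1$; the conclusion shows that there is no such time. Until then $dz/ds=\fO(\mu)$. Since $u^*$ is Lipschitz on $\fK$, we have $|du^*_i(z)/ds|\le C_0\mu$. Also $|d\sqrt\mu/ds|\le2\mu^{3/2}$.

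We prove $|u_i-u_i^*|\le C_i\sqrt\mu$ by induction on $i$. By the bounds for the earlier nodes, the target $\ell_i\ell_i'$ or $|\ell_i|$ is within $C'\sqrt\mu$ of $u_i^*$ for some $C'$. Let $C_i\doteq C'+C_0+4$. When $|u_i-u_i^*|=C_i\sqrt\mu$, the difference between $u_i$ and its target has the sign of $u_i-u_i^*$ and size at least $(C_0+4)\sqrt\mu$.

For a product node, this difference is the restoring term in \eqref{eq circuit}. For an absolute value node, $u_i$ stays nonnegative, because its derivative at $0$ is at least $\mu-\mu^2>0$. The restoring term then has size
\[
|u_i^2-\ell_i^2|\ge(u_i-|\ell_i|)^2\ge(C_0+4)^2\mu .
\]
In both cases the other contributions to the derivative of $|u_i-u_i^*|-C_i\sqrt\mu$ total at most $(C_0+2)\mu+2C_i\mu^{3/2}$. This derivative is therefore negative for small $\bar\mu$, which completes the induction. Finally, $dz/d\theta=\hat F(z,u)+\fO(\mu)=F(z)+\fO(\sqrt\mu)$.
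\end{proof}

The last lemma runs the machine \eqref{eq machine}. Extend $\Delta$ multilinearly to $[0,1]^d$, so that its values lie in $[-1,1]^d$. Fix two continuous piecewise linear functions with rational data:
\begin{itemize}
\item $\mathrm{test}:\R\to[0,1]$, equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$;
\item $\mathrm{round}:\R\to[-1,1]$, equal to $k$ on $[k-\frac14,k+\frac14]$ for $k\in\{-1,0,1\}$.
\end{itemize}
Write $[x]_\pm\doteq(|x|\pm x)/2$. For $z=(z_1,z_2,b,v)\in\fK\doteq[-2,2]^{2+2d}$, let $F$ be the field
\begin{equation}\label{eq slow}
\dot z_1=-z_2,\quad\dot z_2=z_1,\quad\dot v=2[z_2]_+\big(\Delta(\mathrm{test}(b))-v\big),\quad\dot b_i=-[z_2]_-\,\mathrm{round}(v_i)\,b_i,
\end{equation}
where $\mathrm{test}$ acts coordinatewise. It is computed by a circuit. The pair $(z_1,z_2)$ is a clock, a counter with value $c$ is stored as $b_i\approx e^{-2c}$, and $v$ holds the next increment.

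\begin{lemma}\label{lem machine}
There is $\delta_0>0$ as follows. For $N\ge1$ put $\delta_N\doteq\delta_0e^{-3N}$ and $z^N\doteq(1,0,\exp(-2c_0),0)$, with the exponential taken coordinatewise. Let $z(\theta)$ be a curve in $\fK$, on an interval starting at $0$, with
\[
\norm{z(0)-z^N}\le\delta_N,\qquad\norm{dz/d\theta-F(z)}\le\delta_Ne^{-\theta}.
\]
Then $\norm{z}_\infty\le\frac54$ throughout, $b_1\ge\frac34$ for $\theta\le T_N$, and $b_1\le\frac14$ for $\theta\ge2\pi T_N+1$.
\end{lemma}

\begin{proof}
Extend the error by zero beyond the interval. By variation of constants, the clock is within $\fO(\delta_Ne^{-\theta})$ of an exact solution $\varrho(\cos(\theta+\theta_0),\sin(\theta+\theta_0))$, where $|\varrho-1|+|\theta_0|=\fO(\delta_N)$. So in the equations for $v$ and $b$ we may replace $z_2$ by $\bar z_2\doteq\varrho\sin(\theta+\theta_0)$, and the errors remain $\fO(\delta_Ne^{-\theta})$. Since $v$ relaxes toward $[-1,1]^d$, we have $\norm{v}_\infty\le1+\fO(\delta_0)$.

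For $k\ge0$, call $\theta+\theta_0\in[2k\pi,(2k+1)\pi]$ the $k$-th reading interval, and the following interval of length $\pi$ the $k$-th writing interval. Define the ideal value $\bar b$ of $b$ by $\log\bar b(0)=-2\varrho c_0$ and by
\[
\frac{d\log\bar b}{d\theta}=-[\bar z_2]_-\,\Delta(\sgn c_k)
\]
on the $k$-th writing interval, with $\bar b$ constant at all other times. The integral of $[\bar z_2]_-$ over a writing interval is $2\varrho$. So $\log\bar b=-2\varrho c_k$ on the $k$-th reading interval. Since the entries of $c_k$ lie in $[0,N+k]$, we have $1\le1/\bar b_i\le Ce^{3N+\theta/2}$.

We claim that $b_i>0$ and $|\log b_i-\log\bar b_i|<\frac1{10}$ for all $i$ and all times. Initially the difference is $\fO(\delta_0)$. Suppose that the claim holds before some time. On the $k$-th reading interval, $b_i>0.9$ if counter $i$ is zero and $b_i<\frac14$ otherwise. So $\mathrm{test}(b)=\sgn c_k$ there. The integral of $2[\bar z_2]_+$ over this interval is at least $3.9$. Hence, on the $k$-th writing interval,
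\[
\norm{v-\Delta(\sgn c_k)}_\infty\le3e^{-3.9}+\fO(\delta_0)<\tfrac14,
\]
and $\mathrm{round}(v_i)=\Delta_i(\sgn c_k)$ exactly. If $\theta_0<0$, then before the first reading interval $v=\fO(\delta_0)$ and $\mathrm{round}(v_i)=0$. Thus $\log b_i-\log\bar b_i$ changes only through the error term, and its total change is at most
\[
C\int_0^\infty\delta_Ne^{-\theta}e^{3N+\theta/2}\,d\theta=\fO(\delta_0).
\]
For small $\delta_0$ the difference stays below $\frac1{20}$, and the claim follows by continuity.

In particular $\norm{z}_\infty\le\frac54$. The first counter changes only once, from $0$ to $1$, during the writing interval $\theta+\theta_0\in[(2T_N-1)\pi,\,2T_N\pi]$. This gives the two bounds on $b_1$.
\end{proof}

\end{document}
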